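# Independences Entailed by a Causal DAG and Its Deterministic Relations Are Undecidable for Continuous Real-Valued Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic relations create conditional independences that d-separation does not predict. D-separation reads some of them from the causal DAG and the complete list of deterministic relations, and it has been conjectured to find all that are entailed. We show that no algorithm can find them all for structural causal models with scalar real variables, continuous mechanisms and roots ranging over open intervals, where a relation counts as deterministic if it holds for every value of the noise. The problem is undecidable even when the list is guaranteed to come from a smooth model with the given graph. The graph needs only three roots and no latent variables, and the query conditions on five variables. Hence no effective system of inference rules is sound and complete for these models. In Joint Causal Inference with two datasets from such models, it is also undecidable whether a single observed dependence identifies an intervention target.

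**Keywords:** Causal Inference, Deterministic Relations, D-separation, Faithfulness, Undecidability

## 1. Introduction

Constraint-based causal discovery compares the independences in the data with those that a causal hypothesis entails. For a DAG alone, d-separation computes the latter. When some variables are functions of others, further independences are entailed, and mistaking them for missing edges leads to wrong conclusions.

Geiger et al. (1990) solved this problem for variables that are functions of their parents. Spirtes et al. (2000, Section 3.8) extended their criterion, *D-separation*, to an arbitrary complete list of deterministic relations and proved it sound. Magliacane et al. (2017) needed completeness for Joint Causal Inference (JCI), where it shows that their relaxed faithfulness assumption permits exactly the unavoidable independences. They proved it for a restricted family of relations among regime and intervention variables, and noted that in general it was only conjectured.

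The underlying question is whether *any* criterion reads all entailed independences from a DAG and its deterministic relations. In this work we answer it negatively for scalar real variables with continuous mechanisms, roots ranging over open intervals, and relations that hold for every value of the noise. From an integer polynomial $F$ we compute a DAG, a list of deterministic relations and an independence statement that is entailed exactly when $F$ has no integer zero.

The list we compute is always the true and complete list of a smooth model. Thus the undecidability comes neither from contradictory premises nor from deterministic relations that remain to be inferred. Securing this is the main difficulty: the list must force every model to respect $F$, yet must not reveal whether $F$ has a zero.

## 2. Preliminaries

We write variables in uppercase and sets of variables in boldface. The parents of $V$ are $\mathrm{PA}(V)$, and a *root* is a variable without parents.

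### 2.1 Models

**Definition 1** *A* continuous structural causal model (SCM) *for a DAG $\mathcal G$ has independent noise terms $E_V$, each with values in an open interval and full support there. Each root equals its noise term. Every other variable satisfies $V=f_V(\mathrm{PA}(V),E_V)$ for a continuous real-valued function $f_V$.*

We call the model *smooth* if its roots are standard Gaussian and its other variables are noise-free $C^\infty$ functions of their parents.

### 2.2 Deterministic relations and entailment

**Definition 2** *A set $\mathbf A$* determines *$V$, written $V\preceq\mathbf A$, if any two noise vectors that give the same values to $\mathbf A$ give the same value to $V$. The* complete list *of a model consists of all such relations.*

Listing only the minimal relations, as in Assumption 1 of Magliacane et al. (2017), carries the same information. We write $V\simeq V'$ if two functions have the same level sets.

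**Definition 3** *A* realization *of $(\mathcal G,\mathcal D)$ is a continuous SCM for $\mathcal G$ whose complete list is $\mathcal D$. The pair* entails *an independence if that independence holds in every realization.*

### 2.3 Classical results

We use four published theorems.

- *Hilbert's tenth problem* (see Matiyasevich, 1993). The set of integer polynomials without an integer zero is not recursively enumerable.
- *Additive representation* (Debreu, 1960). Let $S$ be a continuous real function on a product of three intervals that depends on each coordinate. Suppose that the weak order it induces on any subset of the coordinates does not depend on the values at which the others are fixed. Then there are continuous $u_1,u_2,u_3$ such that $S(x,y,z)$ and $u_1(x)+u_2(y)+u_3(z)$ order all points in the same way.
- *Kronecker's theorem.* If linear forms $\ell_1,\dots,\ell_N$ on $\mathbb R^3$ are linearly independent over $\mathbb Z$, then $p\mapsto(\ell_i(p)\bmod 1)_i$ has dense image in $(\mathbb R/\mathbb Z)^N$.
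- *Blackwell's theorem* (Blackwell, 1956). Two Borel maps from a standard Borel space into standard Borel spaces generate the same $\sigma$-algebra if they have the same level sets.

## 3. Related work

The completeness theorems of Geiger et al. (1990) and Magliacane et al. (2017) restrict which deterministic relations may occur. Determinism has also been used in structure learning (Lemeire et al., 2012), in identification (Chen and Darwiche, 2024) and in a Markov property for bipartite causal graphs (Mooij, 2026). Garrabrant et al. (2024) exhibit independences missed by the criterion of Geiger et al. They also give a complete criterion for finite models in which the functions themselves are specified. In our problem one knows only which variables are functions of which.

Implication between arbitrary conditional independence statements is undecidable for discrete variables (Li, 2022; Kühne and Yashfe, 2022). The closest result to ours is by Li (2024), who proves undecidability for finite variables from two DAGs, or from two mutual independence statements and functional dependencies. Our class of models is different, so neither result implies the other. We need only one mutual independence statement, on three variables, and our list of dependencies is complete and guaranteed to be realizable.

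Several ingredients come from elsewhere. Encoding arithmetic by linear dependences is due to von Staudt and underlies the universality theorem of Mnëv (1988). Boege (2021) applies it to Gaussian conditional independence. Boege and Yashfe (2026) combine it with endomorphisms of one-dimensional groups to show that recognizing algebraic matroids is undecidable. Our integers arise in a similar way, as endomorphisms of the circle. Using generic parameters to prevent unintended dependences is related to the scrambling of Kühne and Yashfe (2022). Hiding a value from every small set of wires is the idea behind private circuits (Ishai et al., 2003).

## 4. Undecidability of entailment

**Theorem 4** *Given $F\in\mathbb Z[n_1,\dots,n_k]$ with $k\ge1$, one can compute a DAG $\mathcal G$ with three roots $X,Y,Z$, a list $\mathcal D$, and a set $\mathbf W$ of five variables other than $X,Y$, such that:*

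*(a) $(\mathcal G,\mathcal D)$ has a smooth realization with $X\perp\!\!\!\perp Y\mid\mathbf W$;*

*(b) if $F$ has an integer zero, then $(\mathcal G,\mathcal D)$ has a smooth realization with $X\not\perp\!\!\!\perp Y\mid\mathbf W$;*

*(c) if $F$ has no integer zero, then $X\perp\!\!\!\perp Y\mid\mathbf W$ in every realization.*

*Every edge of $\mathcal G$ starts at a root. In the realizations in (a) and (b), no relation outside $\mathcal D$ holds even almost surely.*

**Corollary 5** *Fix any class of continuous SCMs that contains the smooth ones, and define realizations and entailment within it. No algorithm decides entailment correctly on all realizable pairs $(\mathcal G,\mathcal D)$. No proof system with recursively enumerable conclusions is both sound and complete on those pairs.*

**Proof** The pair in Theorem 4 is realizable in the class, and it entails the independence exactly when $F$ has no integer zero. Either procedure would therefore enumerate such polynomials. ■

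In these instances $X$ and $Y$ are not D-separated by $\mathbf W$, since they have a common child in $\mathbf W$ and neither is determined by it.

The idea of the proof is as follows. For integers $1<c<d$, consider

$$U=(X+Y-Z)\bmod 1,\qquad U'=(cX+dY-Z)\bmod 1 .$$

If $d-c=1$, conditioning on $(U,U',Z)$ amounts to conditioning on $(X\bmod1,\,Y\bmod 1,\,Z)$, which leaves $X$ and $Y$ independent. If $d-c=2$, it makes them dependent. The deterministic relations are the same in both cases. We add variables whose relations force every realization to have this form, and to have $d-c=1$ unless it encodes a zero of $F$.

Section 5 constructs the models and shows that they share one complete list. Section 6 shows that this list forces their structure, and Section 7 completes the proof.

## 5. A family of models with the same deterministic relations

### 5.1 An arithmetic circuit

For each *block* $j=0,\dots,k$, take eight real unknowns $b_{ji},m_{ji}$ ($i=1,\dots,4$), called *marks*. Put $g_{ji}=(b_{ji},m_{ji},1)$. Define rational functions $\alpha_j,\beta_j,c_j,d_j$ of the marks by

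$$\alpha_jb_{ji}+\beta_jm_{ji}=1\quad(i=1,2),\qquad c_j\alpha_jb_{ji}+d_j\beta_jm_{ji}=1\quad(i=3,4).\tag{1}$$

**Definition 6** *The marks are* admissible *if they are positive, the determinants $b_{j1}m_{j2}-b_{j2}m_{j1}$ and $b_{j3}m_{j4}-b_{j4}m_{j3}$ are nonzero, $\alpha_j,\beta_j>0$ and $1<c_j<d_j$ for all $j$, and*

$$(d_0-c_0-1)\,F(c_1-c_0,\dots,c_k-c_0)^2<1.\tag{2}$$

Replace each condition $p/q>0$ by $pq>0$, and each condition $q\neq0$ by $q^2>0$. For positive marks, admissibility then becomes a finite system $Q_l>0$ with distinct integer polynomials $Q_l$. Write $Q_l=Q_l^+-Q_l^-$, where both parts have nonnegative coefficients.

We evaluate these polynomials only on bounds for the marks. Introduce further unknowns, called *buffers*: $w^-$ and $w^+$ for each mark $w$, and one more unknown $v$. The *radicands* are

$$w^-,\qquad w-w^-,\qquad w^+-w,\qquad v,\qquad Q_l^+(\mathbf w^-)-Q_l^-(\mathbf w^+)-v.\tag{3}$$

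If all radicands are positive, the marks are admissible, by monotonicity of $Q_l^\pm$. Conversely, for admissible marks the buffers that make all radicands positive form a nonempty open set.

For each radicand $\rho$, add an unknown $r_\rho$ and the equation $\rho=r_\rho^2$, rearranged to contain no subtraction. Using fresh unknowns for intermediate results, split each equation into *gates* of the forms

$$t=1,\qquad u=s+t,\qquad u=st.$$

All the unknowns are called *wires*. If the radicands and the $r_\rho$ are positive, then so are all wires.

### 5.2 The variables

Write $p=(x,y,z)$ for the values of the roots. The *linear variables* are $X,Y,Z$ and the following linear forms:

- $S=x-y+z$, $\ S_{xy}=x-y$, $\ S_{yz}=z-y$ and $S_{xz}=x+z$;
- for each wire $t$,
$$A_t=x-ty,\quad B_t=x-tz,\quad C_t=y-tz,\quad B'_t=x-y-tz,\quad B''_t=x-t(z-y);$$
- for each gate $u=s+t$, the form $M_{s,t}=x-sy-tz$.

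Next we represent a point of the circle by two real variables. Let

$$O_1=(0,0.3)\cup(0.55,0.6),\qquad O_2=(0.35,0.4)\cup(0.65,0.95).$$

Each difference set $O_i-O_i$ is all of $\mathbb R/\mathbb Z$. Fix a smooth injection $\eta=(\eta_1,\eta_2):\mathbb R/\mathbb Z\to\mathbb R^2$ with $\eta_i=0$ on $O_i$. To obtain one, let the polar angle make one smooth turn, resting at $\pi/2,\pi,3\pi/2,2\pi$ on the four arcs in order and strictly increasing elsewhere. Let the radius be smooth, positive and strictly increasing on each of the four arcs.

For a parameter $\theta_j>0$, put $\omega_j=\theta_j(\alpha_j,\beta_j,-1)$ and $D_j=\mathrm{diag}(c_j,d_j,1)$. Block $j$ has two *angle forms* and two *angles*:

$$\ell_j(p)=\langle\omega_j,p\rangle,\qquad \ell'_j(p)=\langle\omega_j,D_jp\rangle,\qquad U_j=\eta\circ\ell_j,\qquad U'_j=\eta\circ\ell'_j .$$

Each angle is a pair of real variables. By (1), $\ell_j$ vanishes at $g_{j1},g_{j2}$ and $\ell_j'$ vanishes at $g_{j3},g_{j4}$. We call these the *marked directions* of the respective forms.

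In $\mathcal G$, the parents of a non-root variable are the roots occurring in its form. The set $\mathbf W$ consists of $Z$ and the coordinates of $U_0$ and $U_0'$.

A *reference model* is obtained in three steps.

1. Choose integers $c_j\ge2$ and $d_j\in\{c_j+1,c_j+2\}$ satisfying (2).
2. Choose positive numbers $\alpha_j,\beta_j,\theta_j,b_{ji}$, jointly algebraically independent over $\mathbb Q$. Take the $b_{ji}$ small enough that the $m_{ji}$ solving (1) are positive. The marks are then admissible.
3. Choose buffers that make all radicands positive and are algebraically independent over the previous choices. Put $r_\rho=\sqrt\rho$.

With standard Gaussian roots, this defines a smooth model for $\mathcal G$.

### 5.3 The complete list

For a set $T$ of marks, let $\mathbb F_T$ be the field generated by $T$, all buffers, and those $r_\rho$ for which $\rho$ involves no mark outside $T$. By (3), the coefficients of any one linear variable are fixed polynomials in the generators of some $\mathbb F_T$ with $|T|\le1$.

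**Lemma 7** *Let $|T|\le3$.*

1. *Up to an isomorphism preserving its generators, $\mathbb F_T$ is the same explicitly computable field in all reference models.*
2. *If $T$ contains no pair $\{b_{ji},m_{ji}\}$, the coordinates of $\omega_0,\dots,\omega_k$ are algebraically independent over $\mathbb F_T$.*
3. *If $T=\{b_{ji},m_{ji}\}$, the same holds after omitting the second coordinate of $\omega_j$.*

**Lemma 8** *There is $c^*\ge 2$, depending only on $F$, such that the following holds in every reference model with all $c_j\ge c^*$. Let $L\neq\{0\}$ be the common kernel of a possibly empty set of linear variables.*

1. *An angle form vanishes on $L$ only if $L$ is spanned by one of its marked directions.*
2. *If $L$ is not a coordinate axis and $0\neq h\in L$, then at most $\dim L$ of the angle forms that do not vanish on $L$ take integer values at $h$.*

Both lemmas are proved in the Appendix.

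**Proposition 9** *All reference models with all $c_j\ge c^*$ have the same complete list $\mathcal D$, which is computable from $F$. In these models, no relation outside $\mathcal D$ holds almost surely.*

**Proof** We first treat each angle as a unit. Call a linear variable or an angle an *item*. For a set $\mathbf A$ of items, let $K(\mathbf A)$ be the group of vectors at which its linear variables vanish and its angle forms are integers. Two points agree on $\mathbf A$ exactly when their difference lies in $K(\mathbf A)$. Hence $V\preceq\mathbf A$ if and only if $K(\mathbf A)\subseteq K(V)$.

Let $L$ be the common kernel of the linear variables in $\mathbf A$. Let $r$ be the number of angles in $\mathbf A$ whose forms do not vanish on $L$. Members of $\mathbf A$, and items whose forms vanish on $L$, are *trivially* determined. This covers all items if $L=\{0\}$. There are two other cases.

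*Case 1: $L$ is not an axis.* If $r>\dim L$, Lemma 8 gives $K(\mathbf A)=\{0\}$, so every item is determined. We claim that if $r\le\dim L$, only the trivial items are determined.

There are at least four angle forms. None vanishes on $L$ if $\dim L\ge2$, and at most one does if $\dim L=1$. So more than $\dim L$ of them do not vanish on $L$. Any $\dim L$ of these are linearly independent on $L$. Otherwise they would vanish on a line in $L$, and one more form would be an integer at a nonzero point of that line, contrary to Lemma 8.

Given a nontrivial item $V$, extend the $r$ forms to $\dim L$ such forms, avoiding that of $V$. Their integer points form a lattice that spans $L$ and lies in $K(\mathbf A)$. If $V$ is linear, it does not vanish on this lattice. If $V$ is an angle, its form is not an integer at any nonzero lattice point, by Lemma 8. This proves the claim.

*Case 2: $L$ is an axis.* On $L$, angle forms from different blocks have irrational ratio. The ratio $\ell_j'/\ell_j$ equals $c_j$, $d_j$ or $1$ on the $x$-, $y$- or $z$-axis respectively. So if $\mathbf A$ contains angles from two blocks, every item is determined. Otherwise there are only two ways to determine a nontrivial item: $U_j\in\mathbf A$ determines $U'_j$, and on the $z$-axis $U_j'\in\mathbf A$ determines $U_j$.

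To apply these rules one needs only the linear dependences among the linear variables, because the axes are cut out by $X,Y,Z$ and the marked direction $(b,m,1)$ by $B_b,C_m$. These dependences are decided by minors involving at most three forms. By Lemma 7(1), they are computable and common to all reference models.

Now let $\mathbf V$ be any set of real variables, and let $\mathbf V^\circ$ consist of its linear variables and the angles with both coordinates in $\mathbf V$. Let $V\notin\mathbf V$. If $\mathbf V^\circ$ determines the item containing $V$, then $V\preceq\mathbf V$. Otherwise take $h\in K(\mathbf V^\circ)$ outside the group of that item, and impose the following conditions on a point $p$:

- for each angle $\eta\circ\ell$ with only its $i$-th coordinate in $\mathbf V$, require $\ell(p),\ell(p+h)\in O_i$ modulo $1$;
- if $V=\eta_i\circ\ell$, require $\ell(p),\ell(p+h)\in O_{3-i}$ modulo $1$.

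When both conditions concern the same angle, they coincide. Each restricts $\ell(p)\bmod 1$ to a nonempty open set, since $O_i-O_i=\mathbb R/\mathbb Z$. The angle forms are linearly independent over $\mathbb Z$, by Lemma 7(2) and $c_j\neq d_j$. By Kronecker's theorem, a nonempty open set of points $p$ meets all the conditions.

For these $p$, the points $p$ and $p+h$ agree on $\mathbf V$. They differ on $V$. For linear $V$ this is the choice of $h$, and for $V=\eta_i\circ\ell$ it holds because $\eta$ is injective and the other coordinate agrees. We can choose $p$ so that both points avoid any given null set. Thus $V$ is not even almost surely a function of $\mathbf V$. ■

## 6. The structure of an arbitrary realization

Fix any realization of $(\mathcal G,\mathcal D)$. The roots determine every variable, so the variables are continuous functions on an open box $\Omega=J_x\times J_y\times J_z$, possibly unbounded. We keep the names of the variables but may no longer assume their formulas. We may use any deterministic relation, or absence of one, that holds in the reference models of Proposition 9.

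A function is *constant along $h$* if it is constant on every segment in $\Omega$ with direction $h$. If $V\preceq\mathbf A$ and all members of $\mathbf A$ are constant along $h$, then so is $V$.

**Lemma 10** *Let a continuous map $V$ on $\Omega$ be constant along two directions that span the kernel of a nonzero linear form $\lambda$. Then $V=\varphi\circ\lambda$ with $\varphi$ continuous. If $V$ is also real-valued and injective on all segments parallel to some axis, then $V\simeq\lambda$.*

**Proof** The level sets of $\lambda$ in $\Omega$ are convex and $V$ is locally constant on them, so $V=\varphi\circ\lambda$. Restricting to short transversal segments shows that $\varphi$ is continuous. Under the extra assumption, $\varphi$ is a locally injective continuous real function on an interval, hence strictly monotone. ■

### 6.1 Linear variables

**Lemma 11** *After a homeomorphic change of each coordinate, $S\simeq x-y+z$, $S_{xy}\simeq x-y$, $S_{yz}\simeq z-y$ and $S_{xz}\simeq x+z$.*

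**Proof** We have $S_{xy}\preceq\{X,Y\}$ and $(S,Z)\simeq(S_{xy},Z)$. So $S(x,y,z)-S(x',y',z)$ vanishes either for all $z$ or for none, and by continuity its sign does not depend on $z$. The other pairs of coordinates behave in the same way. Since $X\preceq\{S,Y,Z\}$, the difference $S(x,y,z)-S(x',y,z)$ never vanishes for $x\ne x'$, so its sign does not depend on $(y,z)$. The same holds for the other single coordinates.

Debreu's theorem gives continuous $u_1,u_2,u_3$. They are injective because $S$ is injective in each coordinate. Use $u_1(x),-u_2(y),u_3(z)$ as new coordinates. This gives the claim for $S$, and fixing one coordinate gives the others. ■

We use these coordinates from now on. The domain is still an open box and the roots are still independent.

**Lemma 12** *For each wire $t$ there is a real number $\hat t\neq0$ with $A_t\simeq x-\hat ty$, $B_t\simeq x-\hat tz$ and $C_t\simeq y-\hat tz$. These numbers satisfy all gates. In particular, the resulting marks are admissible.*

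**Proof** The variable $B=B_t$ is a function on the rectangle $J_x\times J_z$. The list contains

$$(B,Y)\simeq(B'_t,Y)\simeq(B''_t,Y),\qquad B'_t\preceq\{S_{xy},Z\},\qquad B''_t\preceq\{X,S_{yz}\}.$$

Lift two points of the rectangle to $\Omega$ with a common value of $y$. They agree on $B$ exactly when the lifts agree on $B_t'$, which is constant along $(1,1,0)$. Hence agreement on $B$ is unaffected by a small common shift in $x$. Using $B_t''$ and $(0,1,1)$ gives the same for shifts in $z$. For fixed $h$, the truth of $B(q)=B(q+h)$ is therefore locally constant in $q$. It is thus constant on the convex set of $q$ for which both points lie in the rectangle.

A continuous real function on an open rectangle is not injective, so $B(q)=B(q+h)$ for some $q$ and $h\ne0$. We now use the classical universal chord argument. For $N\ge1$, the continuous function

$$s\mapsto B\big(q+(s+1/N)h\big)-B(q+sh)$$

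has values at $0,1/N,\dots,(N-1)/N$ that sum to zero, so it vanishes somewhere. Thus $B$ is invariant under translation by $h/N$ for every $N$. By convexity and continuity, $B$ is constant along $h$.

As $B$ is also constant along $(0,1,0)$ and $X\preceq\{B,Z\}$, Lemma 10 gives $B\simeq x-\hat tz$. We have $\hat t\neq0$ because $X$ does not determine $B$.

The variable $C_t$ is determined by $\{Y,Z\}$ and by $\{B_t,S_{xy}\}$, so it is constant along $(1,0,0)$ and $(\hat t,\hat t,1)$. The variable $A_t$ is determined by $\{X,Y\}$ and by $\{B_t,S_{yz}\}$, so it is constant along $(0,0,1)$ and $(\hat t,1,1)$. Since $Y\preceq\{C_t,Z\}$ and $X\preceq\{A_t,Y\}$, Lemma 10 gives the claimed forms.

We check the three kinds of gates.

- For $t=1$, the relation $A_t\preceq\{S_{xy}\}$ makes $A_t$ constant along $(1,1,0)$. So $\hat t=1$.
- For $u=st$, the relation $B_u\preceq\{A_s,C_t\}$ makes $B_u$ constant along $(\hat s\hat t,\hat t,1)$. So $\hat u=\hat s\hat t$.
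- For $u=s+t$, the variable $M=M_{s,t}$ is determined by $\{A_s,Z\}$ and by $\{B_t,Y\}$, and $X\preceq\{M,Y,Z\}$. Lemma 10 gives $M\simeq x-\hat sy-\hat tz$. The relation $B_u\preceq\{M,S_{yz}\}$ then makes $B_u$ constant along $(\hat s+\hat t,1,1)$. So $\hat u=\hat s+\hat t$.

Every radicand is now the square of a nonzero real number, so the marks are admissible. ■

### 6.2 Angles

Let $\alpha_j,\beta_j,c_j,d_j$ now denote the real numbers obtained from these marks by (1). Fix a block, drop its index, and put

$$\lambda=\alpha x+\beta y-z,\qquad \lambda'=c\alpha x+d\beta y-z.$$

**Lemma 13** *There is $\gamma>0$ with $U\simeq\lambda\bmod\gamma$ and $U'\simeq\lambda'\bmod\gamma$. Moreover, $c$ and $d$ are integers.*

**Proof** An angle is determined by $\{B_b,C_m\}$ for each of its two marked directions, so it is constant along the corresponding vectors $(\hat b,\hat m,1)$. By (1) and Lemma 10, $U=\varphi\circ\lambda$ and $U'=\varphi'\circ\lambda'$ with $\varphi,\varphi'$ continuous.

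For $0<\delta<|J_z|$, let $\Omega_\delta$ be the open box of points $p\in\Omega$ with $p^\delta:=p-(0,0,\delta)\in\Omega$. As $p$ ranges over $\Omega_\delta$, the pair $(\lambda(p),\lambda(p^\delta))$ ranges over all pairs $(s,s+\delta)$ in the interval $\lambda(\Omega)$. The same holds for $\lambda'$.

The list contains $(U,X,Y)\simeq(U',X,Y)$, so

$$U(p)=U(p^\delta)\iff U'(p)=U'(p^\delta).$$

The left side depends only on $\lambda(p)$ and the right side only on $\lambda'(p)$. Since $c\ne d$, the two kernels together span $\mathbb R^3$. The common truth value is therefore locally constant, and hence constant, on $\Omega_\delta$. So either $\delta$ is a period of both $\varphi$ and $\varphi'$, or neither takes equal values at any two points a distance $\delta$ apart.

Some such $\delta$ is a period, because $\{U,X,Y\}$ does not determine $Z$. The periods form a closed subset of $(0,|J_z|)$. They are bounded away from zero, because $U$ is continuous and nonconstant. Let $\gamma$ be the least one. Reducing a difference modulo $\gamma$ shows that $\varphi(s)=\varphi(s')$ exactly when $s-s'\in\gamma\mathbb Z$, and likewise for $\varphi'$.

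Finally, $\{U,Y,Z\}$ does not determine $X$, so $|J_x|>\gamma/\alpha$. Two points that differ by $(\gamma/\alpha,0,0)$ agree on $\{U,Y,Z\}$, and this set determines $U'$. Hence $c\gamma\in\gamma\mathbb Z$. The same argument along the $y$-axis gives $d\in\mathbb Z$. ■

## 7. Proof of the theorem and a consequence for JCI

**Proof of Theorem 4** Take $\mathcal G$ and $\mathbf W$ from Section 5.2 and $\mathcal D$ from Proposition 9.

*(c)* In any realization the marks are admissible and all $c_j,d_j$ are integers, by Lemmas 12 and 13. If $F$ has no integer zero, the square in (2) is at least $1$. Since $d_0>c_0$, this forces $d_0=c_0+1$. In block $0$ we then have

$$(c+1)\lambda-\lambda'=\alpha x-cz,\qquad \lambda'-c\lambda=\beta y+(c-1)z.$$

This integer change of forms has determinant $1$. By Lemma 13,

$$\mathbf W\simeq(\alpha x\bmod\gamma,\ \beta y\bmod\gamma,\ z).\tag{4}$$

By Blackwell's theorem, conditioning on $\mathbf W$ is conditioning on a function of $X$, a function of $Y$, and $Z$. The roots are independent, so $X\perp\!\!\!\perp Y\mid\mathbf W$.

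*(a)* Take a reference model with $c_j\ge c^*$ and $d_j=c_j+1$ for all $j$. The left side of (2) is zero, so such a model exists for every $F$. It satisfies (4) with $\gamma=1/\theta_0$.

*(b)* Let $F(n_1,\dots,n_k)=0$. Choose $c_0\ge c^*$ so large that $c_j:=c_0+n_j\ge c^*$ for all $j\geq 1$. Put $d_0=c_0+2$, and $d_j=c_j+1$ for $j\ge1$. Again the left side of (2) is zero, so we obtain a reference model with list $\mathcal D$.

Write $\xi=\theta_0\alpha_0x$ and $\zeta=\theta_0\beta_0y$. Then $\zeta\bmod1$ is a function of $Y$ and also a function of $(X,\mathbf W)$. If $X\perp\!\!\!\perp Y\mid\mathbf W$, it is conditionally independent of itself given $\mathbf W$, and hence almost surely a function of $\mathbf W$. However, the translation

$$(\xi,\zeta)\mapsto(\xi+\tfrac12,\ \zeta+\tfrac12)\tag{5}$$

increases $\ell_0$ by $1$ and $\ell_0'$ by $c_0+1$. It therefore preserves $\mathbf W$ and null sets, while changing $\zeta\bmod 1$ at every point. This is a contradiction.

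The last two assertions follow from the construction and Proposition 9. ■

JCI infers intervention targets from dependences on a regime variable. Consider two datasets, indexed by $R\in\{0,1\}$ with both values having positive probability. Each is a realization of $(\mathcal G,\mathcal D)$, with the same mechanisms and the same ranges. They differ by a soft intervention that changes only the distributions of the *targeted* roots. Suppose that $X$ is known to be targeted and $Z$ is known not to be, and that we observe

$$R\not\perp\!\!\!\perp Y\mid\mathbf W.\tag{6}$$

**Corollary 14** *In this setting, (6) is always possible when $Y$ is targeted. It is possible when $Y$ is not targeted if and only if $F$ has an integer zero. Hence it is undecidable whether this test result and background knowledge imply that $Y$ is an intervention target.*

**Proof** Suppose that $F$ has no integer zero and $Y$ is not targeted. Then $(R,X)$, $Y$ and $Z$ are independent in the pooled distribution, and (4) gives $R\perp\!\!\!\perp Y\mid\mathbf W$.

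If $F$ has an integer zero, use the model from (b) for $R=0$. For $R=1$, reweight the density of $X$ by $2+\cos2\pi\xi$. The odds of $R$ given the roots are proportional to this factor, which is a function of $(Y,\mathbf W)$. So these are also the odds given $(Y,\mathbf W)$. If (6) failed, they would almost surely be a function of $\mathbf W$. But (5) preserves $\mathbf W$ and reverses the sign of the cosine.

For arbitrary $F$, use the model from (a) and target both $X$ and $Y$ by reweighting with $(2+\cos2\pi\xi)(2+\cos\pi\zeta)$. The same argument applies with the translation $\zeta\mapsto\zeta+1$. ■

This corollary concerns inference from a partial set of test results, which is the kind of input accepted by logic-based methods such as ACID (Magliacane et al., 2017). Other tests would identify the target in these examples.

## 8. Conclusions and discussion

For the continuous real-valued models of Definition 1, D-separation cannot be repaired into a complete criterion. Every sound and effective criterion misses an entailed independence on some realizable input. A faithfulness assumption that permits only the independences found by such a criterion then excludes every realization of that input. Complete criteria therefore require a restriction, either on the deterministic relations, as in JCI, or on the class of models.

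The proof uses that variables are scalar, that mechanisms are continuous on open domains, and that listed relations hold everywhere. It makes no claim about finite or vector-valued variables, about relations that hold only almost surely, or about models restricted to analytic mechanisms. In particular, it does not decide the narrower conjecture of Magliacane et al. (2017) about relations among finite-valued regime and intervention variables. Our encoding of integers relies on periodic mechanisms, and we leave open whether entailment on realizable inputs is decidable for polynomial or monotone ones.

## Appendix A. Proofs

**Proof of Lemma 7** Start with the algebraically independent family consisting of all $\alpha_j,\beta_j,\theta_j,b_{ji}$ and the buffers. By (1), replacing $b_{ji}$ with $m_{ji}$ does not change the field it generates. Make this replacement whenever $m_{ji}\in T$ and $b_{ji}\notin T$.

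The set $T$ contains at most one pair $\{b_{ji},m_{ji}\}$. If it contains one, also replace $\beta_j$ with $m_{ji}$, which by (1) again preserves the field. The resulting family is algebraically independent and contains $T$ and the buffers. The field $\mathbb F_T$ is algebraic over $\mathbb Q(T,\text{buffers})$, so claims 2 and 3 follow.

The radicands in (3) are pairwise nonproportional polynomials. Each is irreducible, being linear in some indeterminate with coefficient $\pm1$. Hence no nonempty product of distinct radicands is a square in $\mathbb Q(T,\text{buffers})$. If $N$ radicands are involved, adjoining their square roots gives an extension of degree $2^N$. It is presented by the equations $r_\rho^2=\rho$ alone, which proves claim 1. ■

**Proof of Lemma 8** If a nonzero vector $h$ is not on a coordinate axis, then $h$ and $D_jh$ are linearly independent, because $c_j,d_j,1$ are distinct. We use this in both cases below.

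*Suppose $\dim L\ge2$.* Then $L$ is defined over some $\mathbb F=\mathbb F_T$ with $|T|\le1$. It contains a nonzero vector over $\mathbb F$, and by Lemma 7(2) no angle form vanishes there. This gives claim 1.

Let $r$ angle forms take integer values at a nonzero $h\in L$. If $h$ is on an axis, values from different blocks have irrational ratio, so $r\le2\le\dim L$. Otherwise the $3(k+1)$ coordinates of the $\omega_j$ satisfy $r$ independent linear equations over $\mathbb F(h)$. Since $h\in L$, the field $\mathbb F(h)$ has transcendence degree at most $\dim L$ over $\mathbb F$. By Lemma 7(2),

$$3(k+1)\le\operatorname{trdeg}_{\mathbb F}\mathbb F(h,\omega_0,\dots,\omega_k)\le\dim L+3(k+1)-r.$$

So $r\le\dim L$, which is claim 2.

*Suppose $\dim L=1$.* No angle form vanishes on an axis, so assume that $L$ is not an axis. Let $h\in\mathbb F_T^3$, with $|T|\le2$, be the cross product of two linear variables that cut out $L$. We show that the values of the angle forms at $h$ satisfy no rational linear relation, except for the vanishing of a form when $h$ is proportional to one of its marked directions. This implies both claims.

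A rational linear relation has the form

$$\sum_j\langle\omega_j,N_jh\rangle=0,$$

where each $N_j$ is a rational combination of the identity matrix $I$ and $D_j$. If $N_j\ne0$, then $N_jh\neq0$. So if $T$ is not a pair $\{b_{ji},m_{ji}\}$, Lemma 7(2) forces all $N_j=0$.

Now let $T=\{b,m\}$ be the pair belonging to $g=g_{ji}$. Put $E=I$ if $i\le2$ and $E=D_j$ otherwise, so that $\langle\omega_j,Eg\rangle=0$. By Lemma 7(3), this is the only $\mathbb F_T$-linear relation among the coordinates of $\omega_0,\dots,\omega_k$, up to a scalar. In a nontrivial rational relation, therefore, $N_j$ is the only nonzero matrix, and $N_jh$ is a nonzero multiple of $Eg$.

All coordinates of $Eg$ are nonzero, so $N_j$ is invertible and

$$h\ \propto\ (\kappa b,\ \kappa'm,\ 1)$$

for nonzero rationals $\kappa,\kappa'$. If $\kappa=\kappa'=1$, then $h\propto g$ and $N_j\propto E$, which is the stated exception. We exclude all other values.

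The matrix $E^{-1}N_j$ equals $nI+n'\,\mathrm{diag}(\sigma,\tau,1)$ with $(n,n')\ne(0,0)$, where $(\sigma,\tau)$ is $(c_j,d_j)$ or $(1/c_j,1/d_j)$. The condition $E^{-1}N_jh\propto g$ reads

$$\kappa(n+n'\sigma)=\kappa'(n+n'\tau)=n+n'.$$

A nonzero solution $(n,n')$ requires

$$\kappa'(\kappa-1)\tau-\kappa(\kappa'-1)\sigma=\kappa-\kappa'.\tag{7}$$

If $\kappa=\kappa'\neq1$, this gives $\sigma=\tau$, which is false. Suppose $\kappa\ne\kappa'$, and let $c_j\to\infty$ with $d_j-c_j\in\{1,2\}$. For $(\sigma,\tau)=(c_j,d_j)$, the left side of (7) is $(\kappa-\kappa')c_j+O(1)$. For $(\sigma,\tau)=(1/c_j,1/d_j)$, it tends to zero. In both cases (7) fails for all sufficiently large $c_j$.

Finally, whether the chosen cross product is proportional to some $(\kappa b,\kappa'm,1)$ with rational $\kappa,\kappa'$, and if so with which values, is determined within $\mathbb F_T$. By Lemma 7(1), the answer is the same in all reference models. There are finitely many pairs of linear variables, so one threshold $c^*$ works for all of them. ■
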